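# On the Tightness of the Entropy Power Bound for the Gaussian Information Bottleneck with Block Constraints

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Globerson and Tishby [10] showed that for jointly Gaussian $X,Y$, a Gaussian encoder maximizes $I(T;Y)$ under a constraint on $I(T;X)$. Their proof splits $X$ into two independent blocks and applies the entropy power inequality. It places the encoder in the triangle $I(T;X_1)+I(T;X_2)\le I(T;X)$, drawn in their Figure 2. We ask how far their bound improves when the position of the encoder in this triangle is known, and what happens with more blocks.

We consider $k$ blocks of a common dimension $n$, each with a single canonical correlation. Thus

$$Y_i=\sqrt{1-\lambda_i}\,X_i+\sqrt{\lambda_i}\,Z_i,\qquad 0<\lambda_i<1,\quad i=1,\dots,k,$$

where all $X_i,Z_i$ are independent standard Gaussian vectors in $\mathbb R^n$. A *budget* is a family of numbers $0<p_S\le1$, indexed by $S\subseteq[k]$, with $p_\emptyset=1$. Write $X_S=(X_i)_{i\in S}$. Our optimization problem is

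$$R_n(p)=\sup\Big\{I(T;Y):\ T\to X\to Y,\ \ I(T;X_S)\le-\tfrac n2\log p_S\ \text{ for all }S\Big\}.\tag{1}$$

Put $\sigma_i=(1-\lambda_i)/\lambda_i$ and $P(z)=\sum_S p_S\prod_{i\in S}z_i$. One application of the entropy power inequality per block gives

$$R_n(p)\le nB(p),\qquad B(p)=-\tfrac12\log\big(\lambda_1\cdots\lambda_k\,P(\sigma)\big).\tag{2}$$

This step is routine. Our subject is when it is tight.

Call $p$ *Hermitian* if the $p_S$ are the principal minors of a complex positive definite $k\times k$ matrix. Recall that $P$ is *stable* if $P(z)\ne0$ whenever all $z_i$ have positive imaginary part.

**Theorem 1** *Fix $k$ and $\lambda_1,\dots,\lambda_k$, and let $p$ be a budget.*

*(a) If $p$ is Hermitian, then $R_n(p)\ge nB(p)-C$ for all even $n\ge4$, where $C$ depends only on $k$ and the $\lambda_i$.*

*(b) If $P$ is not stable, there is $c>0$ such that $R_n(p')\le n(B(p')-c)$ for all $n$ and all budgets $p'$ in a neighborhood of $p$.*

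*(c) For $k=2,3$, the polynomial $P$ is stable if and only if $p$ is Hermitian.*

For two or three blocks, the gap in Equation 2 along even $n$ is therefore either bounded or linear in $n$, and the zeros of $P$ decide which. For two blocks the Hermitian budgets are exactly the points of the triangle, so the problem is solved there up to $O(1)$ nats in total. For three blocks they are described by a quartic inequality (Lemma 5). The constant $c$ is not explicit, and for $k\ge4$ we do not settle the stable budgets which are not Hermitian.

The difference between two and three blocks is clearest for *synergistic* encoders, by which we mean those independent of every $k-1$ of the blocks. For $k\ge2$, a Gaussian encoder of this kind carries no information at all.

**Corollary 1** *Fix the $\lambda_i$. Let $\gamma_k$ be the least constant such that, for every $n$ and every synergistic $T$ of any rate,*

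$$I(T;Y)\le-\tfrac n2\log\Big(1-\gamma_k\prod_{i=1}^k(1-\lambda_i)\Big).$$

*Then $\gamma_2=1$, while $\gamma_k<1$ for every $k\ge3$. Moreover $\gamma_3>0.829$.*

The problem with a single constraint is treated in [3] for scalars and in [6, 10] for vectors. Later work proves Gaussian optimality for distributed encoders [18] and for broad families of entropy inequalities [1, 2]. Those results do not cover Equation 1, where Gaussian encoders can fail completely. Equation 2 resembles Samorodnitsky's bound for noisy binary vectors [17], and encoders independent of individual samples are studied in [15]. To our knowledge, neither the tightness in (a) nor any improvement as in (b) was known.

The proof of (b) follows posterior covariances under additional Gaussian observations, as in stochastic localization [8, 9]. The obstruction it finds is the one behind Hurwitz's theorem that normed division algebras exist only in dimensions $1,2,4,8$ [12].

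Section 2 fixes notations and collects facts about matrices. Section 3 derives Equation 2. Section 4 describes the encoders which nearly attain it. Section 5 proves Theorem 1 and Corollary 1, and Section 6 contains the longer proofs of lemmas.

## 2 Notations and matrix estimates

**Notation 1** *The Frobenius, operator and trace norms of a matrix are $|A|$, $\|A\|$ and $\|A\|_1$, and $\langle A,B\rangle=\operatorname{tr}AB^\top$. The projection of $\mathbb R^{kn}$ on block $i$ is $\Pi_i$.*

Asymptotic statements refer to sequences indexed by $n$, in which all dimensions are $O(n)$.

**Notation 2** *A random matrix is bounded if its operator norm is at most a constant independent of $n$. We write $A\approx B$ if $E\|A-B\|_1=o(n)$.*

The relation $\approx$ is preserved by conditional expectation and by multiplication with bounded matrices. For bounded $A,B$ it is equivalent to $E|A-B|^2=o(n)$.

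**Notation 3** *Let $\mathcal F$ be a $\sigma$-field and $C$ an $\mathcal F$-measurable covariance matrix, with $C$ and $C^{-1}$ bounded. A vector $\zeta$ is nearly $\mathcal N(0,C)$ given $\mathcal F$ if $E\,D(P_{\zeta|\mathcal F}\,\|\,\mathcal N(0,C))=o(n)$.*

**Lemma 1** *This notion has the following properties.*

1. *It implies $E|E[\zeta|\mathcal F]|^2=o(n)$ and $E[\zeta\zeta^\top|\mathcal F]\approx C$.*
2. *It is preserved, with the transformed covariance, by bounded $\mathcal F$-measurable linear maps with bounded inverse.*
3. *It holds for $(\zeta_1,\zeta_2)$ if and only if $\zeta_2$ is nearly $\mathcal N(0,C_{22})$ given $\mathcal F$, and $\zeta_1-C_{12}C_{22}^{-1}\zeta_2$ is nearly $\mathcal N(0,C_{11}-C_{12}C_{22}^{-1}C_{21})$ given $(\mathcal F,\zeta_2)$.*
4. *It is preserved when a variable $J$ with $e^{o(n)}$ values is added to $\mathcal F$.*

Proof:
Items 2 and 3 are the invariance and the chain rule of the divergence. In item 4 the divergence grows by $I(\zeta;J|\mathcal F)=o(n)$.

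For item 1, reduce to $C=I$. The divergence is at least $\frac12|E[\zeta|\mathcal F]|^2+\frac12\sum(x-1-\log x)$, where $x$ runs over the eigenvalues of the conditional covariance. For each $\delta>0$ we have $|x-1|\le\delta+C_\delta(x-1-\log x)$, and the claim follows. □

The next lemma shows that a large entropy limits the cross covariance, and identifies the extreme case.

**Lemma 2** *Let $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^{2n}$ have conditional covariance $\kappa$ given $\mathcal F$. Suppose that, for constants $a_1,a_2,d>0$,*

$$\kappa_{ii}\approx a_iI,\qquad h(\zeta|\mathcal F)\ge\tfrac n2\log\big((2\pi e)^2d\big)-o(n).$$

*Put $c=a_1a_2-d$ and $K=\sqrt{a_1a_2}\,\kappa_{11}^{-1/2}\kappa_{12}\kappa_{22}^{-1/2}$. Then $K$ is bounded, $K\approx\kappa_{12}$, and $E|K|^2\le cn+o(n)$.*

*If $E|K|^2=cn+o(n)$, then $K\approx\sqrt c\,U$, where $U$ is an orthogonal polar factor of $K$. In that case $\zeta-E[\zeta|\mathcal F]$ is nearly Gaussian given $\mathcal F$, with covariance*

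$$C=\begin{pmatrix}a_1I&\sqrt c\,U\\ \sqrt c\,U^\top&a_2I\end{pmatrix}.$$

Proof:
The entropy bound makes $\kappa$ positive definite almost surely, so $\|K\|^2\le a_1a_2$. With $\Delta_i=(\kappa_{ii}/a_i)^{1/2}-I$,

$$\kappa_{12}-K=\Delta_1K\Delta_2+\Delta_1K+K\Delta_2.\tag{3}$$

Since $|\Delta_i|^2\le\|\kappa_{ii}/a_i-I\|_1$, this gives $K\approx\kappa_{12}$.

Let $x$ be a uniformly chosen eigenvalue of $a_1a_2I-KK^\top$. We have

$$\det\kappa=\det\kappa_{11}\,\det\kappa_{22}\,\det\big(I-KK^\top/(a_1a_2)\big),$$

and $E\log\det\kappa_{ii}\le n\log a_i+o(n)$ by Jensen's inequality. The Gaussian maximum entropy bound therefore gives $E\log x\ge\log d-o(1)$. Hence $Ex\ge d-o(1)$, which is the bound on $E|K|^2$.

If $Ex\to d$, then $E[x/d-1-\log(x/d)]\to0$. So $x\to d$ in probability and $K\approx\sqrt c\,U$. Now $\det C=d^n$ and $E\operatorname{tr}C^{-1}\kappa=2n+o(n)$. The expected divergence from $\mathcal N(0,C)$ is thus $\frac n2\log((2\pi e)^2d)-h(\zeta|\mathcal F)+o(n)$, which is $o(n)$. □

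We also need an averaged form of Hurwitz's obstruction, proven in Section 6.1. Related dimension bounds for almost anticommuting matrices appear in [14, 16].

**Lemma 3** *Let $G,G'$ be independent copies of a random real symmetric $N\times N$ matrix. Suppose that $EG^2\preceq I$ and $E|GG'+G'G|^2\le\varepsilon N$, where $0<\varepsilon\le1$. Then some linear space of matrices $\mathcal L$ satisfies*

$$\dim\mathcal L\le\varepsilon^{1/8}N,\qquad E\operatorname{dist}(G,\mathcal L)^2\le2\varepsilon^{1/8}N.$$

## 3 The structure of $B(p)$

It is useful to observe $X$ at all signal to noise ratios at once.

**Notation 4** *Let $y_i(u)=uX_i+\beta_i(u)$, where the $\beta_i$ are independent standard Brownian motions, independent of $(X,T)$. For $s\in(0,\infty)^k$, let $\Theta_s$ be generated by $T$ and the paths $y_i(u)$, $u\le s_i$. Put*

$$W_i=y_i(s_i)/\sqrt{s_i},\qquad Q(s)=e^{\frac2nI(X;W|T)},\qquad\kappa(s)=\operatorname{Cov}(X|\Theta_s).$$

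The pair $(T,W)$ is a sufficient statistic for $X$ in $\Theta_s$. At $s=\sigma$, the vector $W$ is a rescaled version of $Y$, so

$$Q(\sigma)=e^{-\frac2nI(T;Y)}/(\lambda_1\cdots\lambda_k).\tag{4}$$

Equation 2 therefore follows from the next lemma. In this lemma we also allow $p_S=0$, meaning that there is no constraint on $S$.

**Lemma 4** *If $T$ obeys the budget $p$, then, with $\partial_S=\prod_{i\in S}\partial_i$,*

$$Q(s)\ge P(s),\qquad e^{\frac2nh(X_S|\Theta_s)}\ge(2\pi e)^{|S|}\,\partial_SP(s)/Q(s).$$

Proof:
For disjoint $A,S$, put $F(A,S)=(2\pi e)^{-|A|-|S|}e^{\frac2nh(W_A,X_S|T)}$. Then $F(\emptyset,S)\ge p_S$.

Let $i\notin A\cup S$ and $\mathcal F=(T,W_A,X_S)$. The conditional entropy power inequality (see [3]) states that

$$e^{\frac2nh(W_i|\mathcal F)}\ge2\pi e+s_ie^{\frac2nh(X_i|\mathcal F)}.$$

Hence $F(A\cup i,S)\ge F(A,S)+s_iF(A,S\cup i)$, and by iteration $F(S^c,S)\ge\partial_SP(s)$. It remains to note that $F([k],\emptyset)=Q(s)$ and

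$$h(X_S|\Theta_s)=h(W_{S^c},X_S|T)+\tfrac{n|S|}2\log(2\pi e)-h(W|T).\qquad\square$$

The case $n=1$ recovers the theorem of [10] for $0<\lambda_i<1$. Put $q_i=e^{-2I(T;X_i|X_1,\dots,X_{i-1})}$. Since the $X_i$ are independent, $T$ obeys the budget $p_S=\prod_{i\in S}q_i$. The Gaussian encoder with posterior covariance $\operatorname{diag}(q_i)$ has the same rate as $T$ and attains $B(p)$. This also repairs the last step of Lemma 5 in [10], where the increasing function $f_1$ is treated as decreasing.

**Lemma 5** *Hermitian budgets have stable polynomials. Put $r_{ij}=p_ip_j-p_{ij}$. For $k=2$, both properties are equivalent to $r_{12}\ge0$. For $k=3$, both are equivalent to*

$$r_{12},r_{13},r_{23}\ge0,\qquad\theta^2\le r_{12}r_{13}r_{23},\tag{5}$$

*where $2\theta=p_{123}-p_1p_2p_3+p_1r_{23}+p_2r_{13}+p_3r_{12}$.*

Proof:
If $p_S=\det H_S$, then $P(z)=\det H\cdot\det(H^{-1}+\operatorname{diag}z)$, which is stable.

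A real stable multiaffine polynomial satisfies $\partial_iP\,\partial_jP-P\,\partial_i\partial_jP\ge0$ on all of $\mathbb R^k$ [5]. At $z=0$ this reads $r_{ij}\ge0$. For $k=3$ and $w=1+p_1z_1$,

$$\partial_2P\,\partial_3P-P\,\partial_2\partial_3P=r_{23}w^2-2\theta wz_1+r_{12}r_{13}z_1^2.$$

The ratio $z_1/w$ takes all real values but one, so Equation 5 follows.

Conversely, take $H_{ii}=p_i$ and $|H_{ij}|^2=r_{ij}$. For $k=3$, choose the phases so that $\operatorname{Re}H_{12}H_{23}H_{31}=\theta$. The principal minors of $H$ are the positive numbers $p_S$, so $H$ is positive definite. □

A basic example is the budget with $p_{[k]}=1-r$, where $0<r<1$, and $p_S=1$ for all other $S$. Here

$$P(z)=\prod_i(1+z_i)-r\prod_iz_i,\qquad B(p)=-\tfrac12\log\Big(1-r\prod_i(1-\lambda_i)\Big).\tag{6}$$

For $k\ge3$ the equation $(1+z)^k=rz^k$ has nonreal roots, so $P$ is not stable. Yet all the constraints can hold with equality. To see this, map each coordinate to $[0,1]$ by the normal distribution function, and let $T$ be the sum modulo $1$ of the blocks and of a noise uniform on $[0,\sqrt{1-r}]^n$.

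## 4 Canonical representation of nearly optimal encoders

Suppose that the conclusion of Theorem 1(b) fails at $p$. Then there is a sequence of dimensions $n$, of budgets $p^{(n)}\to p$, and of encoders obeying these budgets, such that

$$I(T;Y)/n\to B(p).\tag{7}$$

Encoding several independent copies of $X$ multiplies $n$ and all informations by the same factor, so we may take $n$ increasing. We assume $k\ge2$, since $P$ is always stable for $k=1$.

**Notation 5** *On $(0,\infty)^k$, and for $i\ne j$, put*

$$a_i=\partial_iP/P,\qquad d_{ij}=\partial_i\partial_jP/P,\qquad c_{ij}=a_ia_j-d_{ij}.$$

The following lemma, proven in Section 6.2, says that under the posterior each pair of blocks is nearly Gaussian, with all canonical correlations equal.

**Lemma 6** *Under Equation 7, $Q(s)\to P(s)$ and $E\operatorname{tr}\kappa_{ii}(s)/n\to a_i(s)$ for every $s$. Along a subsequence, almost every $s$ is good, in the following sense.*

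1. *$\kappa_{ii}\approx a_iI$ and $\kappa_{ij}\approx\sqrt{c_{ij}}\,U_{ij}$ for $i\ne j$, where the $U_{ij}=U_{ji}^\top$ are orthogonal matrices determined by $\kappa(s)$.*
2. *Each pair $(X_i,X_j)$, centered at its conditional mean, is nearly Gaussian given $\Theta_s$ with these covariance blocks.*

For good $s$, let $\hat\kappa(s)$ have blocks $\sqrt{a_ia_j}\,\kappa_{ii}^{-1/2}\kappa_{ij}\kappa_{jj}^{-1/2}$. It is bounded and positive definite, and $\hat\kappa\approx\kappa$.

Lemma 6 concerns pairs only. It leaves open that observing $X_1$ reveals information about the rotation $U_{23}$, which is how a synergistic encoder would have to work. The central step, proven in Section 6.3, rules this out. The covariance must update as it does for a Gaussian vector.

**Lemma 7** *If $u>0$ and $s$, $s+ue_l$, $s+2ue_l$ are good, then*

$$\kappa(s+ue_l)\approx\big(\hat\kappa(s)^{-1}+u\Pi_l\big)^{-1}.$$

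## 5 Proof of Theorem 1

Part (c) is Lemma 5.

### 5.1 Proof of part (a)

Let $p_S=\det H_S$. Since $n$ is even, there is an antisymmetric orthogonal $n\times n$ matrix $J_0$. Let $\Sigma$ have blocks $(\operatorname{Re}H_{ij})I+(\operatorname{Im}H_{ij})J_0$. Diagonalizing $J_0$ turns $\Sigma$ into $n/2$ copies each of $H$ and $\bar H$. Thus $\Sigma$ is positive definite, $\det\Sigma_S=p_S^n$ and $\|\Sigma\|\le k$.

Take the following variables, all independent:

- $A\sim\mathcal N(0,\Sigma)$;
- radii $\rho_i$, each distributed as $|A_i|$;
- Haar distributed orthogonal matrices $O_i$;
- vectors $\mu_i\sim\mathcal N(0,(1-p_i)I)$.

Define

$$\tilde A_i=\rho_iA_i/|A_i|,\qquad X_i=\mu_i+O_i\tilde A_i,\qquad T=(\mu_i,O_i)_{i\le k}.$$

Given $A$, the vectors $O_i\tilde A_i$ are independent $\mathcal N(0,p_iI)$. So $X$ is exactly standard Gaussian, and the law of $T$ given $X$ is an encoder.

Each $\tilde A_i$ has the law of $A_i$ and is obtained from it through a separate channel. Data processing for the total correlation gives $h(\tilde A_S)\ge h(A_S)$. Hence

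$$I(T;X_S)=h(X_S)-h(\tilde A_S)\le-\tfrac n2\log p_S.$$

Put $\Lambda=\sum\lambda_i\Pi_i$, $D=(I-\Lambda)^{1/2}$, $\Gamma=D\Sigma D+\Lambda$ and $M=D\Gamma^{-1}D$. Then $\det\Gamma=e^{-2nB(p)}$ and $\|M\|\le1/\min\lambda_i$. Bound $h(Y|T)=h(D\tilde A+\Lambda^{1/2}Z)$ by the cross entropy with $\mathcal N(0,\Gamma)$. This gives

$$I(T;Y)\ge nB(p)-\tfrac12E\big[\tilde A^\top M\tilde A-A^\top MA\big].$$

With $\epsilon_i=\rho_i/|A_i|-1$, the bracket equals

$$(\tilde A-A)^\top M(\tilde A-A)+2\sum_i\epsilon_i\,A^\top M\Pi_iA.$$

The Gaussian Poincaré inequality gives $E|\tilde A-A|^2=2\sum\operatorname{Var}\rho_i\le2k$. Also $E\epsilon_i\ge0$ by Jensen's inequality, and $E(1+\epsilon_i)^2=n/(n-2)$. So $E\epsilon_i$ and $E\epsilon_i^2$ are $O(1/n)$. The Gaussian quadratic form $A^\top M\Pi_iA$ has mean and variance $O(n)$. By Cauchy–Schwarz, the bracket has expectation $O(1)$, uniformly in $H$. □

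### 5.2 Proof of part (b)

We show that Equation 7 forces $P$ to be stable. Put $D_u=\sum u_i\Pi_i$ and $\mathcal R_u(A)=(A^{-1}+D_u)^{-1}$. The identity

$$\mathcal R_u(A)-\mathcal R_u(A')=(I-\mathcal R_u(A)D_u)(A-A')(I-D_u\mathcal R_u(A'))$$

shows that, for $u\ge0$, the map $\mathcal R_u$ preserves $\approx$ on bounded positive definite matrices.

By Fubini's theorem we can fix a good $s$ such that, for almost every $u\in(0,\infty)^k$, all the points

$$s+u_1e_1+\dots+u_{l-1}e_{l-1}+ju_le_l,\qquad l\le k,\quad j=0,1,2,$$

are good. Applying Lemma 7 to one coordinate after another gives $\kappa(s+u)\approx\mathcal R_u(\hat\kappa(s))$. Taking traces, for almost every $u>0$,

$$g_n(u):=\tfrac1nE\operatorname{tr}\big(\hat\kappa(s)^{-1}+D_u\big)^{-1}\ \longrightarrow\ \sum_i\frac{\partial_iP(s+u)}{P(s+u)}.\tag{8}$$

Consider the connected open set

$$\mathcal D=\{u\in\mathbb C^k:\text{all }\operatorname{Re}u_i>0\}\ \cup\ \{u\in\mathbb C^k:\text{all }\operatorname{Im}u_i>0\}.$$

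Each $g_n$ is holomorphic on $\mathcal D$. It is bounded by $k/\min\operatorname{Re}u_i$ on the first part and by $k/\min\operatorname{Im}u_i$ on the second. By Montel's theorem a subsequence converges to a holomorphic function $g$. Equation 8 and the identity theorem give

$$\sum_i\partial_iP(s+u)=g(u)\,P(s+u)\qquad\text{on }\mathcal D.$$

Suppose that $P(z)=0$ with all $\operatorname{Im}z_i>0$. For real $x$, the polynomial $f(x)=P(z+x\mathbf 1)$ satisfies $f'(x)=g(z-s+x\mathbf 1)f(x)$ and $f(0)=0$. So it vanishes identically. This is impossible, because its leading coefficient is $p_{[k]}>0$. □

### 5.3 Proof of Corollary 1

Lemma 4, applied to Equation 6 with $r=1$, gives $\gamma_k\le1$. For $k=2$ the budget in Equation 6 is Hermitian for every $r<1$, so part (a) gives $\gamma_2=1$.

Let $k\ge3$. Factor the channel as $X\to X'\to Y$, with $X'$ standard Gaussian and squared correlation $\sqrt{1-\lambda_i}$ in block $i$ at both stages. Put $r=\prod\sqrt{1-\lambda_i}$. A synergistic $T$ is also synergistic for $X'$. The bound $\gamma_k\le1$ for the first stage gives $I(T;X')\le-\frac n2\log(1-r)$. Part (b) for the pair $(X',Y)$ now gives

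$$I(T;Y)/n\le-\tfrac12\log(1-r^2)-c.$$

Since $r^2=\prod(1-\lambda_i)$, we get $\gamma_k<1$.

Finally let $k=3$ and $n=8$, and regard the blocks as octonions. Take

$$T=\frac{(X_1X_2)X_3}{|X_1||X_2||X_3|}.$$

Multiplication by a unit octonion is orthogonal, so $T$ is uniform on the sphere given any two blocks. Define $v\in\mathbb R^8$ by $\langle v,y\rangle=\langle(Y_1Y_2)y,T\rangle$ for all $y$. Then $E|v|^2=64$ and

$$E\langle v,Y_3\rangle=(E|X_1|)^3\prod_i\sqrt{1-\lambda_i}.$$

We have $I(T;Y)=I(T,Y_1,Y_2;Y_3)$. Estimating $Y_3$ by a multiple of $v$ and using the maximum entropy bound gives

$$\gamma_3\ge\big((E|X_1|)^2/8\big)^3=(1225\pi/4096)^3>0.829.\qquad\square$$

## 6 Proof of Lemmas

### 6.1 Proof of Lemma 3

Put $b=\varepsilon^{-1/8}$. The second moment operator $C\mapsto E\langle G,C\rangle G$ has trace at most $N$. Let $\mathcal L$ be spanned by its eigenvectors with eigenvalue above $b$, so that $\dim\mathcal L\le N/b$. Let $A$ be the component of $G$ orthogonal to $\mathcal L$, and let $A_0,A_1,\dots$ be independent copies of $A$.

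The cross moments of $A$ and $G-A$ vanish. Replacing $G$ by $A$ therefore cannot increase the second moment of any linear function. Writing $\{A,B\}=AB+BA$, we obtain

$$EA^2\preceq I,\qquad E|\{A_0,A_1\}|^2\le\varepsilon N,\qquad E(\operatorname{tr}AC)^2\le b|C|^2\ \text{ for all fixed }C.\tag{9}$$

By cyclicity of the trace,

$$2\operatorname{tr}A_1A_2A_3A_4=\operatorname{tr}\{A_1,A_2\}A_3A_4-\operatorname{tr}A_2\{A_1,A_3\}A_4+\operatorname{tr}A_2A_3\{A_1,A_4\}.$$

Each term on the right has second moment at most $b\varepsilon N$, by Equation 9. Hence $E(\operatorname{tr}A_1A_2A_3A_4)^2\le\frac94b\varepsilon N$.

Let $\Phi(C)=E[ACA]$, and let $\Psi$ be the second moment operator of $A_1A_2$. Their Hilbert–Schmidt norms satisfy

$$|\Phi|^2=E(\operatorname{tr}A_0A_1)^2\le bN,\qquad|\Psi|^2=E(\operatorname{tr}A_1A_2A_4A_3)^2\le\tfrac94b\varepsilon N.$$

Consequently

$$E\langle A_0A_1A_2,\,A_1A_2A_0\rangle=\operatorname{tr}\Phi\Psi\le\tfrac32b\sqrt\varepsilon\,N.$$

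The difference $A_0A_1A_2-A_1A_2A_0$ equals $\{A_0,A_1\}A_2-A_1\{A_0,A_2\}$, so its $L^2$ norm is at most $2\sqrt{\varepsilon N}$. Since $E|A_0A_1A_2|^2\le N$, we conclude that

$$E|A_0A_1A_2|^2\le\big(\tfrac32b+2\big)\sqrt\varepsilon\,N\le4\varepsilon^{3/8}N.$$

For a lower bound, work in a basis which diagonalizes $EA^2$, and put $w_{ij}=E(A_{ij})^2$. The eigenvalues of $EA^2$ are the row sums of $w$, so $E|A_0A_1A_2|^2=\mathbf 1^\top w^3\mathbf 1$. The Blakley–Roy inequality [4] states that $\mathbf 1^\top w^3\mathbf 1\ge(\mathbf 1^\top w\mathbf 1)^3/N^2$ for every symmetric $w$ with nonnegative entries. As $\mathbf 1^\top w\mathbf 1=E|A|^2$, we get $E|A|^2\le2\varepsilon^{1/8}N$. □

### 6.2 Proof of Lemma 6

We use the derivative formulas for Gaussian channels [11, 13], applied conditionally on $T$. For all $i,j$,

$$\partial_i\log Q=\tfrac1nE\operatorname{tr}\kappa_{ii},\qquad\partial_i\partial_j\log Q=-\tfrac1nE|\kappa_{ij}|^2.\tag{10}$$

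Averaging over $T$ is justified by $E|X|^4<\infty$. It follows that

$$\partial_i^2Q=-\tfrac Qn\,E\big|\kappa_{ii}-(\partial_i\log Q)I\big|^2\le0,\tag{11}$$

which is Costa's concavity [7].

Let $P_n$ be the polynomial of $p^{(n)}$. The function $Q-P_n$ is nonnegative by Lemma 4, and concave in each variable. A nonnegative concave $f$ on $(0,\infty)$ satisfies $f(x)\le\max(1,x/x_0)f(x_0)$. Therefore

$$0\le(Q-P_n)(s)\le(Q-P_n)(\sigma)\prod_i\max(1,s_i/\sigma_i).$$

By Equations 4 and 7, $Q\to P$ locally uniformly. Concavity places $\partial_iQ$ between difference quotients, so $\partial_iQ\to\partial_iP$ locally uniformly as well. This proves the first statement.

Since $\partial_iP$ does not depend on $s_i$, the integral of $\partial_i^2Q$ over any compact box tends to zero. Equation 11 then gives

$$\tfrac1nE|\kappa_{ii}-a_iI|^2\to0\quad\text{in }L^1_{\rm loc}.\tag{12}$$

Pass to a subsequence along which this also holds almost everywhere. By Lemma 4, Lemma 2 applies to $(X_i,X_j)$ given $\Theta_s$ with $d=d_{ij}(s)$. For its matrix $K$, the functions $f_n(s)=E|K|^2/n$ are locally uniformly bounded, and $\limsup f_n\le c_{ij}$ almost everywhere.

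In Equation 3, both $|\Delta_i|$ and $|\Delta_i^2|$ are at most $|\kappa_{ii}/a_i-I|$. Hölder's inequality gives $|\Delta_iK\Delta_j|^2\le\|K\|^2|\Delta_i^2||\Delta_j^2|$. So Equation 12 implies $E|\kappa_{ij}-K|^2/n\to0$ in $L^1_{\rm loc}$. By Equation 10, on every compact box,

$$\int f_n=-\int\partial_i\partial_j\log Q+o(1)\ \longrightarrow\ -\int\partial_i\partial_j\log P=\int c_{ij}.$$

The convergence holds because these integrals are determined by boundary values of $\log Q$ and $\log P$.

Together with the upper bound on $f_n$, this gives $f_n\to c_{ij}$ in $L^1_{\rm loc}$. Along a further subsequence the convergence holds almost everywhere, and the equality case of Lemma 2 applies. □

### 6.3 Proof of Lemma 7

Take $l=1$, and put

$$\Theta=\Theta_s,\qquad a=a_1(s),\qquad t=\frac{ua}{1+ua},\qquad t_2=\frac{2t}{1+t}.$$

For $0\le\tau<1$ let $s(\tau)=s+\frac{\tau}{a(1-\tau)}e_1$. The three good points are $s(0)$, $s(t)$ and $s(t_2)$. By the Woodbury identity, we must show that

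$$\kappa_{ij}(s(t))\approx\hat\kappa_{ij}(s)-\tfrac ta\,\hat\kappa_{i1}(s)\hat\kappa_{1j}(s).\tag{13}$$

It is enough to prove this along a further subsequence of any given subsequence.

The plan is to show that the error in Equation 13 is nearly a linear function of the new observation. Its independent differences then nearly anticommute, so by Lemma 3 it can be described with $o(n)$ nats once $\Theta$ and $X_1$ are known. An entropy bound shows that such an error is negligible.

**Regression on the first block.** Let $\bar X=X-E[X|\Theta]$. For $j\ne1$ define

$$\xi=\bar X_1/\sqrt a,\qquad\ell_j=c_{1j}(s)/a,\qquad L_j=\sqrt{\ell_j}\,U_{j1}(s),\qquad\eta_j=\bar X_j-L_j\xi.$$

Given $\Theta$, the pair $(\xi,\eta_j)$ is nearly $\mathcal N(0,\operatorname{diag}(I,b_jI))$, where $b_j=a_j(s)-\ell_j=d_{1j}(s)/a>0$.

The next two increments of $y_1$ of length $u$, after centering and scaling, are

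$$V=\sqrt t\,\xi+\sqrt{1-t}\,N,\qquad V'=\sqrt t\,\xi+\sqrt{1-t}\,N',$$

where $N,N'$ are independent standard Gaussian vectors, independent of $(X,\Theta)$. The posteriors of $X$ given $(\Theta,V)$ and $(\Theta,V,V')$ are those at $s(t)$ and $s(t_2)$.

Say that $\mathcal F\supseteq\Theta$ has *level* $\tau$ if there is an $\mathcal F$-measurable $\mu$ such that every $(\xi-\mu,\eta_j)$ is nearly $\mathcal N(0,\operatorname{diag}((1-\tau)I,b_jI))$ given $\mathcal F$. By Lemma 1, the fields $\Theta$, $(\Theta,V)$ and $(\Theta,V,V')$ have levels $0$, $t$ and $t_2$. At level $\tau$,

$$\operatorname{Cov}(X_1|\mathcal F)\approx(1-\tau)aI,\qquad\operatorname{Cov}(X_j,X_1|\mathcal F)\approx(1-\tau)\sqrt a\,L_j,$$

$$\operatorname{Cov}(X_j|\mathcal F)\approx(a_j(s)-\tau\ell_j)I.\tag{14}$$

This proves Equation 13 unless $1,i,j$ are distinct. We may therefore take $(i,j)=(2,3)$.

**The error matrix.** Write $a_j(\tau)$, $d(\tau)$, $c(\tau)$ for the values of $a_j$, $d_{23}$, $c_{23}$ at $s(\tau)$. Since $P$ is multiaffine, $P(s(\tau))=P(s)/(1-\tau)$, and

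$$a_j(\tau)=a_j(0)-\tau\ell_j,\qquad d(\tau)=d(0)(1-r\tau),\qquad\text{where }\ 1-r=\frac{\partial_1\partial_2\partial_3P(s)}{a\,\partial_2\partial_3P(s)}.\tag{15}$$

Put

$$K_0=\sqrt{c(0)}\,U_{23}(s),\qquad L=L_2L_3^\top,\qquad\Xi=\eta_2\eta_3^\top-K_0+L.$$

Expanding $\bar X_j-L_j\mu=L_j(\xi-\mu)+\eta_j$ and using Lemma 1, we find that at level $\tau$,

$$\operatorname{Cov}(X_2,X_3|\mathcal F)\approx K_0-\tau L+E[\Xi|\mathcal F].\tag{16}$$

In particular $E[\Xi|\Theta]\approx0$.

The polynomials $c(\tau)=a_2(\tau)a_3(\tau)-d(\tau)$ and $E|K_0-\tau L|^2/n$ have degree at most two. They have the same constant term, and the same coefficient $\ell_2\ell_3$ of $\tau^2$. Their difference is thus $\alpha_n\tau$ with $\alpha_n$ bounded. Pass to a subsequence with $\alpha_n\to\alpha$.

Suppose $M_{\mathcal F}$ is bounded and $M_{\mathcal F}\approx E[\Xi|\mathcal F]$. Then $E[M_{\mathcal F}|\Theta]\approx0$, and so

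$$\tfrac1nE|K_0-\tau L+M_{\mathcal F}|^2=c(\tau)-\alpha\tau+\tfrac1nE|M_{\mathcal F}|^2+o(1).\tag{17}$$

Define the bounded matrices

$$M=\sqrt{c(t)}\,U_{23}(s(t))-K_0+tL,\qquad M''=\sqrt{c(t_2)}\,U_{23}(s(t_2))-K_0+t_2L.$$

By Equation 16, $M\approx E[\Xi|\Theta,V]$ and $M''\approx E[\Xi|\Theta,V,V']$. By Equation 17,

$$E|M|^2/n\to\alpha t,\qquad E|M''|^2/n\to\alpha t_2.\tag{18}$$

Thus $\alpha\ge0$. Equation 13 says that $M\approx0$, so we must show that $\alpha=0$. We use the following bound, proven in Section 6.4.

**Lemma 8** *If $J$ is a function of $(\Theta,\xi,V)$ with $e^{o(n)}$ values, then*

$$E\big|E[M|\Theta,\xi,J]\big|^2\le\alpha t^2n+o(n).$$

**Linearity.** The matrix $M$ is a function of $(\Theta,V)$. Let $M'$ be the same function of $(\Theta,V')$. Given $(\Theta,\xi)$, the matrices $M,M'$ are independent and identically distributed. Lemma 8 with constant $J$ therefore gives $E\langle M,M'\rangle\le\alpha t^2n+o(n)$.

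Also $E[M''|\Theta,V]\approx M$ and $E[M''|\Theta,V']\approx M'$. So $E\langle M'',M\rangle$ and $E\langle M'',M'\rangle$ both equal $\alpha tn+o(n)$. Consequently

$$\limsup\tfrac1nE|(1+t)M''-M-M'|^2\le\alpha\big[(1+t)^2t_2-4(1+t)t+2t+2t^2\big]=0.$$

Hence $F=M+M'+(1+t)(K_0-t_2L)$ is $\approx$ a constant multiple of an orthogonal matrix, and

$$F^\top F\approx FF^\top\approx(1+t)^2c(t_2)I.\tag{19}$$

**Anticommutation.** Let $M_1,\dots,M_4$ be conditionally independent copies of $M$ given $(\Theta,\xi)$. Equation 19 holds for each pair of them. Add its instances for the pairs $(1,3)$ and $(2,4)$, and subtract those for $(1,4)$ and $(2,3)$. With $\Delta=M_1-M_2$ and $\Delta'=M_3-M_4$, the result is

$$\Delta^\top\Delta'+\Delta'^\top\Delta\approx0,\qquad\Delta\Delta'^\top+\Delta'\Delta^\top\approx0.$$

Let $G$ be a fixed positive multiple of $\begin{pmatrix}0&\Delta\\\Delta^\top&0\end{pmatrix}$, small enough that $\|G\|\le1$. Define $G'$ from $\Delta'$ in the same way. Then $E|GG'+G'G|^2=o(n)$.

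By Markov's inequality there are numbers $\varepsilon=\varepsilon_n\to0$ such that, with probability tending to one, the conditional law of $G$ given $(\Theta,\xi)$ satisfies the hypotheses of Lemma 3. The space in that lemma is a spectral subspace, so it depends measurably on $(\Theta,\xi)$. Let $\mathcal L'$ consist of its upper right blocks, and put $\mathcal L'=\{0\}$ on the exceptional event. Then $\dim\mathcal L'\le2\varepsilon^{1/8}n$. With $\bar M=E[M|\Theta,\xi]$,

$$2E\operatorname{dist}(M-\bar M,\mathcal L')^2=E\operatorname{dist}(\Delta,\mathcal L')^2=o(n).$$

**Conclusion.** The projection of $M-\bar M$ on $\mathcal L'$ lies in a ball of radius $O(\sqrt n)$. Cover this ball by a net of mesh $\varepsilon^{1/8}\sqrt n$, and let $J$ be the index of the nearest point. The logarithm of the size of the net is $O(n\varepsilon^{1/8}\log(1/\varepsilon))=o(n)$.

The triple $(\Theta,\xi,J)$ determines $M$ up to mean square error $o(n)$. By Equation 18,

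$$E\big|E[M|\Theta,\xi,J]\big|^2=\alpha tn+o(n).$$

Lemma 8 now gives $\alpha t\le\alpha t^2$. Since $0<t<1$, we obtain $\alpha=0$. □

### 6.4 Proof of Lemma 8

Draw $\xi^*$ from the conditional law of $\xi$ given $(\Theta,V)$, conditionally independently of $X$. Put $J^*=J(\Theta,\xi^*,V)$ and $\mathcal F=(\Theta,\xi^*,J^*)$. The triples $(\Theta,\xi^*,V)$ and $(\Theta,\xi,V)$ have the same law, so it suffices to bound $M_{\mathcal F}=E[M|\mathcal F]$. Conditional independence gives $M_{\mathcal F}\approx E[\Xi|\mathcal F]$.

Given $(\Theta,X,V)$, the vector $\xi^*-\sqrt t\,V$ is nearly $\mathcal N(0,(1-t)I)$. By Lemma 1, $(\xi,\eta_j,V,\xi^*)$ is nearly Gaussian given $\Theta$. In the reference Gaussian law, $\xi$ and $\xi^*$ have cross covariance $tI$, and $\eta_j$ is independent of both. A further use of Lemma 1 shows that $\mathcal F$ has level $t^2$.

We claim that

$$h(X_2,X_3|\mathcal F)\ge\tfrac n2\log\big((2\pi e)^2d(t^2)\big)-o(n).\tag{20}$$

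Given this claim, Lemma 2 and Equations 14–16 yield

$$E|K_0-t^2L+M_{\mathcal F}|^2\le c(t^2)n+o(n),$$

and the lemma follows from Equation 17.

To prove Equation 20, we may drop $J^*$ at a cost of $o(n)$. The vector $N^*=(V-\sqrt t\,\xi^*)/\sqrt{1-t}$ is exactly standard Gaussian and independent of $(\Theta,\xi^*)$. Since $\xi^*$ and $X$ are independent given $(\Theta,V)$,

$$h(X_2,X_3|\Theta,\xi^*)=h(X_2,X_3|\Theta,V)+I(N^*;X_2,X_3|\Theta,\xi^*).\tag{21}$$

By Lemmas 4 and 6, the first term on the right is at least $\frac n2\log((2\pi e)^2d(t))-o(n)$. We bound the second by constructing an estimator of $N^*$.

Let $m=E[\xi|\Theta,X_2,X_3]$, and pass to a subsequence along which $E|m|^2/n\to x\in[0,1]$. Knowing $X_2,X_3$ is at least as informative as raising $s_2,s_3$. So for every $s'$ obtained from $s$ by raising these two coordinates, Lemma 6 gives $1-x\le a_1(s')/a$. As both tend to infinity, the right side tends to $1-r$. Therefore $x\ge r$.

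We have $E\langle V,m\rangle/n\to\sqrt t\,x$. Moreover $E[\xi^*|\Theta,V,X]=E[\xi|\Theta,V]$, which equals $\sqrt t\,V$ up to mean square error $o(n)$. Hence $E\langle\xi^*,m\rangle/n\to tx$. For $w=m-tx\,\xi^*$ it follows that

$$E|w|^2/n\to x(1-xt^2),\qquad E\langle N^*,w\rangle/n\to x\sqrt{t(1-t)}.$$

Estimate $N^*$ by $w\sqrt{t(1-t)}/(1-xt^2)$. The mean square error per coordinate tends to

$$1-\frac{xt(1-t)}{1-xt^2}=\frac{1-xt}{1-xt^2}\le\frac{1-rt}{1-rt^2}=\frac{d(t)}{d(t^2)}.$$

By the maximum entropy bound, the information in Equation 21 is at least $\frac n2\log(d(t^2)/d(t))-o(n)$. This proves Equation 20. □
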